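# Finite-horizon pricing competition with multi-unit inventories: a unique duopoly equilibrium, and markets in which three sellers can collude

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sellers who hold several units of a perishable homogeneous good and post prices, possibly negative, over a finite horizon. Buyers share a reservation price, and their number is independent across periods with full support. For two sellers with arbitrary inventories, we prove that the subgame perfect equilibrium is unique and we compute it. The larger seller earns exactly its option value.

For three or more sellers, we show that a deadline need not prevent collusion. Suppose that inventories are equal and large, prices are revised frequently, and indifferent buyers break ties as part of the equilibrium. Suppose also that, in a short closing part of the season, the size of an arriving party of buyers has a law in a certain open set, in which nearly all parties are pairs. Then every feasible nonnegative profit vector, including any division of the monopoly profit, is approximately a subgame perfect payoff. Two such sellers earn almost nothing. The demand hypothesis is met by some i.i.d. demands and by demands arbitrarily close to Poisson in total variation.

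## 1 Introduction

Sellers of seats, rooms and tickets compete with a fixed stock and a known deadline. The theory of this competition for a homogeneous good rests on two special cases. In the first, at most one buyer arrives per period [5, 14]. In the second, many buyers may arrive, but each seller owns one unit [7, 19]. Fadavi [7] ends by asking what happens with larger capacities. Do the computable equilibria of the special cases extend to the general game? Does the deadline force the sellers to compete?

We show that the answers depend on the number of sellers. Throughout, demand is independent across periods with full support, and negative prices are allowed.

**Two sellers** (Proposition 2). For all inventories and all such demands, the subgame perfect equilibrium is unique and is given by an explicit recursion. The larger seller earns what it would get by letting its rival sell out first.

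**Three or more sellers** (Proposition 7). There are markets in which almost any profit vector is subgame perfect. This result requires large equal inventories, frequent price revisions, and ties resolved as part of the equilibrium. It also requires that the buyers who come just before the deadline mostly come in pairs, and very rarely alone. Earlier party sizes need only have full support and bounded second moments. In these markets, adding a third seller can raise industry profit from almost zero to almost the monopoly profit.

Collusion starts from the inventory vector $(3,1,1)$. Both small sellers want the large one to be undercut, but each prefers that the other do it. This gives two equilibria with different payoffs. We show that this small difference, at a state that is very unlikely to be reached, can be amplified and passed up to arbitrarily large inventories.

Section 2 reviews earlier work. Section 3 gives the model and the results, and Section 4 contains the proofs. Section 5 gives a numerical example, and Section 6 concludes.

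## 2 Related Literature

### 2.1 Static Models

The one-period capacity-constrained duopoly was analyzed by Kreps and Scheinkman [12] and by Osborne and Pitchik [15]. Fabra, von der Fehr and Harbord [6] treat random inelastic demand. In these models the mixed equilibrium is found by comparing the lowest prices at which the two firms are willing to undercut. Siegel [16] uses the same comparison for contests. Our one-period duopoly argument is this standard one. The new step is to determine the comparison in every state of the dynamic game.

With three firms, Hirata [10] and De Francesco and Salvadori [4] find many equilibria when one firm is so large that the small firms do not interact. Our construction at $(3,1,1)$ starts from a similar configuration. Continuation values then make a seller care which rival sells. Jehiel and Moldovanu [11] showed that such externalities can produce multiple equilibria in auctions.

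### 2.2 Dynamic Models

Dudey [5] solved the duopoly in which a known number of buyers arrive one at a time. Martínez-de-Albéniz and Talluri [14] allow random arrivals, again with at most one buyer per period. They obtain a unique duopoly equilibrium and extend their solution to $n$ firms.

Sun [19] allows a general number of buyers per period, with one unit per seller and an infinite horizon. Fadavi [7] treats the finite horizon. The term "option value" and the symmetric equilibrium among unit sellers come from these two papers. Differentiated products are studied in [2, 9].

Collusion with per-period capacities and an infinite horizon is studied by Brock and Scheinkman [3]. For perishable inventories, backward induction is often expected to exclude collusion; see the discussion of a logit model in [8].

Benoît and Krishna [1] showed that multiple equilibrium payoffs late in a finitely repeated game can support cooperation earlier. Smith [18] showed that the players can be brought under such incentives one group at a time. We use both ideas. Their theorems concern repeated games, and the extension to stochastic games by Marlats [13] relies on state-invariance assumptions. Here inventories never rise, and every state with at most two active sellers has a unique equilibrium.

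To our knowledge, both the solution of the general duopoly and the folk theorem for this game are new.

## 3 Methodology

### 3.1 The Model and Notation

There are $N$ risk-neutral sellers with discount factor $\delta\in(0,1]$. Periods are indexed by the number $t=T,\dots,1$ of periods remaining. Seller $i$ holds $x_i$ units and is *active* if $x_i>0$. Unsold units are worthless at the end. Each buyer wants one unit, stays for one period, and has reservation price $1$.

In each period the active sellers act simultaneously. Each posts a price in $(-\infty,1]$ or *abstains*, which stands for any price above $1$. Those who post are queued by increasing price. Then $D_t$ buyers arrive and buy from the front of the queue. The $D_t$ are independent, and we assume

$$\Pr(D_t=d)>0\quad\text{for all } t \text{ and all } d\ge 0 .$$

Past prices, queues and demands are public.

Buyers are indifferent among sellers with equal prices. A *tie rule* orders tied sellers by a lottery that may depend on the history and the current prices, but not on $D_t$. Following Simon and Zame [17], we include it in the equilibrium.

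**Definition.** A *subgame perfect equilibrium* (SPE) consists of Borel strategies and a Borel tie rule such that no seller gains by deviating after any history. It is *Markov* if it depends on the history only through $(x,t)$.

We use the following notation, and drop $t$ when it is fixed.

- $m(k)=E\min(D_t,k)$.
- $w_j(t)$ is the expected discounted value of one unit of money paid when the $j$-th buyer arrives, if this happens before the deadline. Thus $w_j(0)=0$ and $1>w_1(t)\ge w_2(t)\ge\cdots$.
- $\omega_j=\delta w_j(t-1)$ for $j\ge1$, and $\omega_j=1$ for $j\le0$.
- $W_t(n)=\sum_{j=1}^n w_j(t)$ is the monopoly profit from $n$ units.

Conditioning on $D=D_t$ gives

$$w_j(t)=E\,\omega_{j-D},\qquad W_t(n)=m(n)+\delta E\,W_{t-1}((n-D)^+).\tag{1}$$

### 3.2 Duopoly Competition with General Inventories

We define a candidate value $V_t(a,b)$ for a seller with $a$ units whose rival has $b$. Set $V_0=0$, $V_t(a,0)=W_t(a)$ and $V_t(0,b)=0$. For $k\ge l\ge1$, set

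$$V_t(k,l)=W_t(k+l)-W_t(l),\tag{2}$$

$$P=P_t(k,l)=\frac{V_t(k,l)-\delta E\,V_{t-1}((k-D)^+,l)}{m(k)},\tag{3}$$

$$V_t(l,k)=m(l)P+\delta E\,V_{t-1}((l-D)^+,k).\tag{4}$$

Equations (2) and (4) agree when $k=l$. The right side of (2) is the *option value*: the profit from selling at price $1$ once the rival has sold out.

Call the seller with $k$ units $A$ and the seller with $l$ units $B$. If seller $i$ has $a$ units against $b$ and posts $p$, its payoffs from being first and second in the queue are

$$L_i(p)=m(a)\,p+\delta E\,V_{t-1}((a-D)^+,b),$$

$$H_i(p)=[m(a+b)-m(b)]\,p+\delta E\,V_{t-1}\big((a-(D-b)^+)^+,(b-D)^+\big).$$

Both are strictly increasing in $p$.

One period's sales can turn the larger seller into the smaller one, which may earn more than its option value. It is therefore not obvious which seller is more willing to undercut. The next lemma settles this.

**Lemma 1.** *For all $t\ge1$ and $k\ge l\ge1$:*

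1. $V_t(l,k)\ge W_t(k+l)-W_t(k)$;
2. $V_t(k,l)+V_t(l,k)\le V_t(k+1,l-1)+V_t(l-1,k+1)$;
3. $P<1$, $L_A(P)=H_A(1)$, *and* $L_B(P)\ge H_B(1)$, *with strict inequality if $k>l$.*

**Proposition 2 (duopoly).** *With two sellers, any inventories and independent full-support demand, the sellers' SPE strategies are unique. They are Markov, they form an equilibrium under every tie rule, and the payoffs are $V_t$.*

*A sole active seller posts $1$. In state $(k,l)$ with $k\ge l\ge1$, the rival $j$ of seller $i$ draws its price from $[P,1]$ with distribution function*

$$F_j^*(p)=\frac{L_i(p)-L_i(P)}{L_i(p)-H_i(p)},\qquad P\le p<1.\tag{5}$$

*The only possible atom is that of $A$ at $1$, and it is present exactly when $k>l$.*

By Lemma 1(2), industry profit weakly falls as a given total stock is divided more equally.

### 3.3 Oligopoly Competition with Frequent Price Revisions

Fix $\Lambda\ge1$ and $Q\ge5$. Let $T>\Lambda$ and $h=\Lambda/T$. In a *$(\Lambda,Q)$-market*:

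- in each period a party of buyers arrives with probability $h$, and otherwise $D_t=0$;
- the party's size $Z_t$ has a law $g^t$ with full support on $\{1,2,\dots\}$, and $EZ_t^2\le Q$;
- $1-h\le\delta\le1$.

So $\Lambda$ is the expected number of parties, and a larger $T$ means more frequent price revisions within the same season. We first show that Markov behavior is competitive.

**Proposition 3.** *For $N\ge2$, every $(\Lambda,Q)$-market has a Markov equilibrium. There is $K=K(N,\Lambda,Q)$ such that, in every Markov equilibrium, each seller's value is at most $K/n$ whenever all sellers hold at least $n\ge1$ units.*

Now let $N\ge3$. Fix a Markov equilibrium, called the *baseline*, with values $v_i(x,t)$. We choose it so that, when the only active sellers are three with one unit each, each has value $w_3(t)$. Proof A.4 shows that this is possible.

Let $\Gamma(x,t)$ be the one-period game conditional on an arrival, with baseline continuation values. Let $\pi_i(x,t)$ be the baseline payoff in this game. With $\theta=\delta(1-h)$,

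$$v_i(x,t)=h\,\pi_i(x,t)+\theta\,v_i(x,t-1).\tag{6}$$

For a size law $g$, write $G_d=\sum_{j\ge d}g_j$ and $\alpha(g)=\sum_{d\ge3}d^2g_d$. Neighborhoods of laws refer to the distance $\|g-g'\|=\sum_d d^2|g_d-g'_d|$. Call $g^\circ$ an *$s$-pair law* if

$$g^\circ_1=0,\qquad 0<\alpha(g^\circ)<s^2 .$$

Put $t_1=\lfloor s/h\rfloor$. The market *closes with* $g$ if $g^t=g$ for all $t\le t_1$. Below, $0<s\le s_N$, where $s_N$ depends only on $N$. Let $x^\circ=(3,1,1,0,\dots,0)$.

**Lemma 4.** *For every $s$-pair law there are a neighborhood $\mathcal G$ and a number $\kappa>0$ with the following property. Suppose the market closes with $g\in\mathcal G$, $h\le s/100$, and $s/8\le th\le s$. Then for some $r$ the game $\Gamma(x^\circ,t)$ has two equilibria. In the first, one unit seller gets $r$ and the other gets at least $r+\kappa$. In the second, their roles are reversed.*

Call a state $x$ *disciplined at $t$* if the subgame $(x,t)$ has an SPE $\sigma^*$ and, for each active $i$, an SPE $\sigma^i$ that pays $i$ at least $8h$ less than $\sigma^*$ does. Define the *level* of $x$ by

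$$\operatorname{lev}(x)=\max\Big\{\min_{1\le j\le N}x_j,\ \min\{4,\rho(x)\}\Big\},\qquad \rho(x)=\min_i\sum_{j\ne i}x_j .$$

Selling $d$ units lowers the level by at most $d$. In the next two lemmas, the market closes with a fixed full-support $g\in\mathcal G$.

**Lemma 5.** *For all sufficiently small $h$:*

1. *$x^\circ$ is disciplined at some $t$ with $th\le s/4$.*
2. *Suppose $\operatorname{lev}(x)\ge2$, $x$ is disciplined at $t$, and $t\le t'\le t_1$. Then $x$ is disciplined at $t'$, and $(x,t')$ has an SPE paying every active seller at least $(t'-t)h/(2N)$.*

**Lemma 6.** *For all sufficiently large $n$, and then all sufficiently small $h$, every subgame $(x,t_1)$ with $x\in[n/2,n]^N$ has an SPE paying each seller at least $s/(5N)$.*

This lower bound does not shrink with $n$, whereas the Markov payoffs do. That gap gives the main result.

**Proposition 7 (folk theorem).** *Fix $N\ge3$, $\varepsilon>0$ and $0<s\le\min\{s_N,\varepsilon/4\}$. Every $s$-pair law has a neighborhood $\mathcal G$ for which the following holds.*

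*Fix a full-support $g\in\mathcal G$, $\Lambda\ge1$ and $Q\ge5$. For all sufficiently large $n$, and then all sufficiently large $T$, consider any $(\Lambda,Q)$-market that closes with $g$ and in which each seller starts with $n$ units.*

1. *For every $p\in[0,1]$ and every probability vector $\lambda$, there is an SPE with the following path. In each period $t>t_1$ before which at most $n/2$ buyers have arrived, all sellers post $p$, and seller $i$ is first with probability $\lambda_i$.*
2. *Every vector $y\ge0$ with $\sum_i y_i\le W_T(Nn)$ is within $\varepsilon$, in each coordinate, of an SPE payoff vector.*

Every SPE payoff lies in the simplex of part 2, so the proposition determines the equilibrium payoff set up to $\varepsilon$. With the same demand, two sellers holding $n$ units each earn $O(1/n)$ in their only equilibrium, by Propositions 2 and 3.

Two choices of demand are of particular interest.

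- **I.i.d. demand.** Taking $g^t=g$ for all $t$ gives the demand model of [7], with $\Pr(D=0)=1-h$ and $\Pr(D=d)=hg_d$.
- **Nearly Poisson demand.** Start from i.i.d. Poisson demand with $\Pr(D>0)=h$, and replace the size law by $g$ only for $t\le t_1$. The law of the whole demand path changes by at most $s$ in total variation, and $s$ can be arbitrarily small.

## 4 Appendix

The horizon is finite, so it suffices to check one-period deviations. SPE payoffs are nonnegative, because a seller can always abstain. We use the following published result.

**Theorem (Simon and Zame [17]).** *Suppose finitely many players have compact metric action spaces. Consider a bounded, upper hemicontinuous correspondence from action profiles to payoff vectors, with nonempty compact convex values. It has a Borel selection for which the resulting game has a mixed Nash equilibrium.*

### A.1 Proof of Lemma 1

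Put

$$X_t(a,b)=W_t(a)-V_t(a,b),\qquad \Delta_t(a,b)=W_t(a)+W_t(b)-W_t(a+b)\ge0 .$$

These coincide when $a\ge b$, and both vanish when $ab=0$. For $a\le b$, industry profit is $W_t(a+b)-X_t(a,b)$. So parts 1 and 2 say that

$$X_t\le\Delta_t,\qquad X_t(a-1,b+1)\le X_t(a,b)\quad(1\le a\le b).\tag{7}$$

These inequalities also give $X_t\ge0$. They hold at $t=0$. Assume them at $t-1$, and mark quantities at $t-1$ with a prime.

*Step 1: the larger seller's gain from being first.* For $k\ge l\ge0$, let

$$\gamma(k,l)=\Delta_t(k,l)-\delta E\,X'((k-D)^+,l).$$

Then $\gamma(k,0)=0$. By (1) and (3), $\gamma(k,l)=m(k)(1-P)$ for $l\ge1$. We claim that

$$\gamma(k,l)>\gamma(k+1,l-1)\qquad(k\ge l\ge1).\tag{8}$$

We have

$$\Delta_t(k,l)-\Delta_t(k+1,l-1)=w_l(t)-w_{k+1}(t)=E[\omega_{l-D}-\omega_{k+1-D}].$$

So it suffices to show, for each $d\ge0$ and $a=k-d$, that

$$\delta\big[X'(a^+,l)-X'((a+1)^+,l-1)\big]\le\omega_{l-d}-\omega_{a+1},$$

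with strict inequality for $a=0$. The right side is nonnegative. There are three cases.

- If $a\le0$, the left side is at most $0$. For $a=0$, the right side is $1-\omega_1>0$.
- If $1\le a\le l-2$, the left side is at most $0$ by (7).
- If $a\ge\max\{1,l-1\}$, then $X'(a+1,l-1)=\Delta'(a+1,l-1)$. Since $X'(a,l)\le\Delta'(a,l)$, the left side is at most $\omega_l-\omega_{a+1}\le\omega_{l-d}-\omega_{a+1}$.

This proves (8). Iterating it gives $\gamma(k,l)>0$, so $P<1$.

*Step 2: part 3.* If $A$ is second, it remains weakly larger. By (1) and (2),

$$H_A(1)=W_t(k+l)-W_t(l)=L_A(P).$$

Hence $L_A(1)-H_A(1)=\gamma(k,l)$.

Now let both sellers post $1$ and compare the two queues. Current industry revenue and total remaining stock are the same in both. The smaller remaining inventory is $(l-D)^+$ if $B$ is first. It is $\min\{(k-D)^+,l\}\ge(l-D)^+$ if $A$ is first. By (7) at $t-1$,

$$L_B(1)+H_A(1)\ge L_A(1)+H_B(1).$$

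Thus $L_B(1)-H_B(1)\ge\gamma(k,l)$, and so

$$L_B(P)-H_B(1)\ge\gamma(k,l)\Big(1-\frac{m(l)}{m(k)}\Big).$$

This proves part 3.

*Step 3: (7) at $t$.* From $X'\le\Delta'$ and (1), we get $H_B(1)\ge W_t(k+l)-W_t(k)$. Since $V_t(l,k)=L_B(P)\ge H_B(1)$, the first inequality follows. For the second, (4) gives

$$X_t(l,k)=\frac{m(l)}{m(k)}\,\gamma(k,l)+\delta E\,X'((l-D)^+,k),$$

which also holds for $l=0$. Replace $(k,l)$ by $(k+1,l-1)$. The ratio falls, $\gamma$ falls by (8) and stays nonnegative, and the last term does not rise by (7). ∎

### A.2 Proof of Proposition 2

We use induction on $t$. Continuation payoffs are $V_{t-1}$ after every history, so only the current one-period game matters. A sole seller strictly prefers price $1$, since a retained unit is worth at most $\omega_1<1$.

Let $k\ge l\ge1$ and $u_i=L_i(P)$. By Lemma 1(3), for $p\in[P,1]$,

$$L_i(p)\ge u_i\ge H_i(1)\ge H_i(p),\qquad L_i(p)>H_i(p).\tag{9}$$

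*Abstention.* If the rival posts a price, abstaining pays strictly less than $H_i(1)$. The two differ only when the rival sells out, and then a retained unit is worth at most $\omega_1$.

If $B$ abstains, $A$ also strictly prefers price $1$. Indeed, its current inventory is worth exactly the option value, and any smaller inventory is worth at least the option value by Lemma 1(1). So each unit sold costs it at most $\omega_1$. Hence $A$ never abstains in equilibrium, and then neither does $B$.

*Existence.* The odds $F_j^*/(1-F_j^*)=(L_i-u_i)/(u_i-H_i)$ increase continuously and strictly from $0$ on $[P,1)$. So (5) defines a distribution, with an atom at $1$ exactly when $u_i>H_i(1)$.

Against it, every price in $[P,1)$ pays $u_i$, and lower prices pay less. Price $1$ pays $A$ exactly $u_A$. By (9), it pays $B$ at most $u_B$ under any tie rule.

*Uniqueness of payoffs.* Take any equilibrium $(F_A,F_B)$. Seller $A$ can guarantee $H_A(1)=u_A$. A price below $P$ pays it less in either position, so its support lies in $[P,1]$. Then $B$'s payoff is strictly increasing below $P$. So $B$'s support also lies in $[P,1]$, and it earns at least $u_B$.

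By (9) there is no common atom, since one of the sellers would gain by undercutting it. Let $U$ be the highest point of the two supports. Some seller $i$ has optimal prices at or approaching $U$ at which it is second with probability tending to one. It therefore earns $H_i(U)\le H_i(1)$.

If $k>l$, Lemma 1(3) forces $i=A$. If $k=l$, label the sellers so that $i=A$. Thus $A$ earns $u_A$. The support of $B$ must contain $P$, since otherwise $A$ could earn more. So $B$ earns $u_B$.

*Uniqueness of strategies.* Since $i$ has no profitable deviation, $F_j\ge F_j^*$ at continuity points in $(P,1)$. Hence $F_j(p-)\ge F_j^*(p)$ on $[P,1)$.

Suppose $F_j(p_0)>F_j^*(p_0)$ for some $p_0<1$. Let $a$ be the largest $p\in[P,p_0]$ with $F_j(p-)=F_j^*(p)$. It exists by left continuity. For small $\eta>0$, we have $F_j(p-)>F_j^*(p)$ on $I=(a,p_0+\eta)$.

Seller $i$ earns less than $u_i$ on $I$, so it puts no mass there. Then $j$'s payoff is strictly increasing on $I$, so $j$ puts no mass there either. Hence

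$$F_j(a)=F_j(p_0)>F_j^*(a)=F_j(a-),$$

and $j$ has an atom at $a$. Seller $i$ has none, so $j$'s payoff is strictly increasing on $[a,p_0+\eta)$. This contradicts the optimality of $a$. ∎

### A.3 A one-period bound

**Lemma 8.** *Consider a one-period game in which, for any prices and queue, each active seller's payoff is its expected revenue plus a number in $[0,c]$. Assume:*

- *the rivals of each seller hold at least two units in total;*
- *a queued seller with at most one unit ahead of it has expected sales in $[3/4,\mu]$;*
- *any other queued seller has expected sales at most $b$, where $b\le1/4$.*

*Then every equilibrium payoff is at most $C(b+c)$, where $C=C(N,\mu)$.*

*Proof.* Let $\pi_i$ be the equilibrium payoff and $R_i(p)$ the expected revenue from price $p$. Then $R_i(p)\le\pi_i$ for all $p$, and $\pi_i\le R_i(p)+c$ for almost every price that $i$ uses. We first find an active seller $j$ with

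$$\pi_j\le b+c+2\mu N(N+1)c.\tag{10}$$

A seller who abstains or posts a nonpositive price with positive probability satisfies (10). Otherwise, let $U\in(0,1]$ be the highest point of the supports. If nobody has an atom at $U$, a seller whose support contains $U$ is last with probability tending to one as its price approaches $U$. It earns at most $b+c$.

Suppose there are atoms at $U$, of sizes $a_j$. There are at most $N+1$ sets of active sellers whose complement holds at most one unit. Among these, choose the set most likely to be exactly the set of sellers posting $U$. Let $\psi$ be the probability of this event. If $a_j>0$, then

$$R_j(U)\le b+\mu U(N+1)\psi/a_j .$$

This gives (10) if $\psi=0$. If $\psi>0$, some $j$ in the chosen set is last with probability at least $1/N$ conditional on that event. Undercutting $U$ never lowers its sales. On that event, when it was last, undercutting raises its expected sales by at least $3/4-b\ge1/2$. The revenue gain cannot exceed $c$, so $U\psi/(2Na_j)\le c$. This proves (10).

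Now let $k\ne j$ have $\pi_k>c$. The lowest point $q$ of its support lies in $(0,1]$. Let $\xi$ be the probability that the sellers other than $j$ and $k$ who post less than $q$ hold at most one unit in total. Optimal prices of $k$ at or approaching $q$ give $\pi_k\le b+c+\mu q\xi$. A deviation by $j$ to just below $q$ gives $\pi_j\ge\frac34q\xi$. Therefore $\pi_k\le b+c+\frac43\mu\pi_j$. ∎

### A.4 Proof of Proposition 3

*Existence.* Given the values at $t-1$, consider $\Gamma(x,t)$. By full support, expected sales are positive in every position. So for large $M$, prices below $-M$ are worse than abstaining.

Restrict actions to $[-M,1]$ together with abstention as an isolated point. To each profile assign the convex hull of the payoff vectors of the queues consistent with it. The Simon–Zame theorem applies. The selected payoff is implemented by a Borel tie rule, for example the lottery of least Euclidean norm that yields it. Defining $v$ by (6) completes the induction.

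For three unit sellers we may instead use the symmetric equilibrium of [7, 19], which we verify here. Write $g=g^t$ and let

$$P(\phi)=\frac{G_3+(1-\phi^2)g_2\omega_1+(1-\phi)^2g_1\omega_2}{G_3+(1-\phi^2)g_2+(1-\phi)^2g_1},\qquad 0\le\phi\le1 .$$

This is a weighted average of $1>\omega_1\ge\omega_2$. As $\phi$ rises, weight moves from $\omega_2$ to $\omega_1$ and from both to $1$. So it increases strictly to $1$.

If both rivals use this quantile function, every price in its range pays $G_3+g_2\omega_1+g_1\omega_2$. Lower prices and abstention pay less. By (1) and (6), the value is $w_3(t)$.

*The bound.* Fix a Markov equilibrium. For each integer $n$, let $a_n(t)$ be the supremum of $v_i(x,t')$ over all $i$, all $t'\le t$, and all $x$ with $\operatorname{lev}(x)\ge n$. It is nonincreasing in $n$.

Suppose numbers $\tau,\mu,\beta,n_1$ satisfy the following in every period with $th\le\tau$:

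- $EZ_t\le\mu$;
- for each $n\ge n_1$, states of level at least $n$ satisfy the three assumptions of Lemma 8 with $b=b_n^t$;
- $\sum_{n\ge n_1}b_n^t\le\beta$.

Then every $a_n(t)$ is at most $\mu\tau$. For $n\ge n_1$, Lemma 8 and (6) give

$$a_n(t)\le a_n(t-1)+Ch\,\big[E\,a_{n-Z_t}(t-1)+b_n^t\big].$$

Let $\Sigma(t)=\sum_{n\ge n_1}a_n(t)$. Since $\sum_{n\ge n_1}a_{n-d}\le\Sigma+d\mu\tau$,

$$\Sigma(t)\le(1+Ch)\Sigma(t-1)+Ch(\mu^2\tau+\beta).$$

As $\Sigma(0)=0$, we obtain

$$\Sigma(t)\le C\tau e^{C\tau}(\mu^2\tau+\beta).\tag{11}$$

Take $\tau=\Lambda$, $\mu=\beta=Q$, $n_1=\lceil Q\rceil\ge5$ and $b_n^t=E(Z_t-n)^+\le Q/(4n)$. At these levels every seller has at least $n$ units. So the first seller sells at least one unit, and each other seller sells at most $b_n^t$ on average. By (11) and monotonicity,

$$a_n(T)\le\frac{\Sigma(T)}{n-n_1+1}.$$

Together with $a_n(T)\le Q\Lambda$, this proves the proposition. ∎

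### A.5 Estimates for the closing periods

From now on $s\le1/300$. The phrase "for small $s$" imposes a further bound that depends only on $N$, and these finitely many bounds define $s_N$. We take $\mathcal G$ small enough that its members satisfy $\alpha(g)<s^2$ and $g_2\ge3/4$. Then $EZ\le3$, and

$$\theta^j\ge1-2s\ge\tfrac12\qquad(j\le t_1).$$

Let $b_2=b_3=b_4=E(Z-2)^+$, and let $b_n=E(Z-n)^+$ for $n\ge5$. Their sum is at most $\alpha(g)<s^2$. A seller with at most one unit ahead of it makes a sale with probability at least $G_2\ge3/4$. So (11) applies with $\tau=s$, $\mu=3$, $\beta=s^2$ and $n_1=2$.

Write $C=C(N,3)$, and for $n\ge4$ put

$$e_n=E\,a_{n-Z}(t_1)+b_n .$$

This sequence is nonincreasing. Also $e_n\ge b_n>0$, and $b_n$ does not depend on $h$. For some $C_1=C_1(N)$,

$$\sum_{n\ge4}e_n\le\Sigma(t_1)+3s\,E(Z-2)^++s^2\le C_1s^2 .\tag{12}$$

For $t\le t_1$ and small $s$, Lemma 8 gives

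$$\pi_i(x,t)\le C(3s+s^2)\le\frac1{2N}\quad\text{if }\operatorname{lev}(x)\ge2,\tag{13}$$

$$\pi_i(x,t)\le C\,e_{\operatorname{lev}(x)}\quad\text{if }\operatorname{lev}(x)\ge4.\tag{14}$$

### A.6 Proof of Lemma 4

Call the three-unit seller $0$ and the unit sellers $1$ and $2$. Let $A_i^{\sigma}(p)$ be the payoff of $i$ in $\Gamma(x^\circ,t)$ when it posts $p$ and the queue is $\sigma$. It is affine in $p$.

By Proposition 2, seller 0's payoff depends on the queue only through its rank $k$. We write it as $A^{(k)}(p)$. A unit seller who is first gets $p$.

*Step 1: a two-tier profile.* Put $U=A^{(3)}(1)$, and define $r_k$ by $A^{(k)}(r_k)=U$, so that $r_3=1$. For $k=1,2$, seller $k$ mixes on $[r_k,r_{k+1}]$ with

$$F_k=\frac{A^{(k)}-U}{A^{(k)}-A^{(k+1)}} .$$

This makes seller 0 indifferent on $[r_1,1]$.

Seller 0 uses a distribution $F_0$ that is continuous on $[r_1,1)$ and has $F_0(r_1)=0$. Its remaining mass is at $1$, where it loses ties. On $[r_1,r_2]$, $F_0$ keeps seller 1's payoff

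$$(1-F_0)\,p+F_0A_1^{012}$$

constant. On $[r_2,1)$, it keeps seller 2's payoff

$$(1-F_0)A_2^{120}+(F_0-\xi)A_2^{102}+\xi A_2^{012}$$

constant, where $\xi=\int_{r_1}^{r_2}(1-F_1)\,dF_0$. Each requirement is a linear equation for $F_0(p)$.

Consider the following conditions, with left limits used at $1$.

- **(a)** $r_1<r_2<1$ and $F_0(1-)<1$. On each closed tier, the formulas for the distributions have nonzero denominators and positive derivatives.
- **(b)** Seller 2's payoff on $[r_1,r_2]$ is uniquely maximized at $r_2$, with positive left derivative there. Seller 1's payoff on $[r_2,1]$ is uniquely maximized at $r_2$, with negative right derivative there.
- **(c)** $A_i^{ji0}(1)>A_i^{j0i}(1)$ for $\{i,j\}=\{1,2\}$.

Under these conditions the profile is an equilibrium. Conditions (a) and (b) cover prices in $[r_1,1]$, and lower prices are worse than $r_1$. Abstaining is no better than being last at price $1$. For seller 0 that pays $U$. For a unit seller, by (c), it pays no more than posting $1$.

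Seller 1 earns $r_1$. Seller 2 would also get $r_1$ by posting $r_1$, so by (b) it earns strictly more.

*Step 2: a model game.* In this step, $g$ and $G$ refer to the $s$-pair law $g^\circ$. Take parameters in the compact set

$$\mathcal K=\{(w,u,u'):\ s/16\le w\le s,\ \ 0\le u\le w/4,\ \ w/3\le u'\le w\}.$$

Every party has at least two members, so at most three units remain after an arrival. Assign discounted continuation values as follows.

- If at most two units remain, each is worth $w$.
- At $(1,1,1)$, each seller gets $u$.
- At $(2,1,0)$ and $(2,0,1)$, seller 0 gets $w+u$ and its rival gets $u'$.
- At $(3,0,0)$, seller 0 gets $2w+u$.

Put $z=p-w$, $\bar z=1-w$, $B=g_2(w-u)$ and $J=g_2(u'-u)$. Then

$$B\ge J\ge s/256>3G_3 .\tag{15}$$

Subtract the constant $x_iw$ from seller $i$'s payoff. Seller 0 in rank $k$ then gets $S_kz-B$, where

$$S_1=2+G_3,\qquad S_2=1+G_3+G_4,\qquad S_3=G_3+G_4+G_5>0 .$$

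The tier endpoints are $z_k=\bar zS_3/S_k$. So $0<z_1<z_2<\bar z$ and $z_2\le2z_1$. On their respective tiers,

$$zF_1=\frac{S_1(z-z_1)}{S_1-S_2},\qquad z(1-F_2)=\frac{S_3(\bar z-z)}{S_2-S_3}.\tag{16}$$

A unit seller $i$, facing the other unit seller $j$, gets:

| Queue | Payoff |
|---|---|
| $i$ ahead of $0$ | $z$ |
| $0,i,j$ | $G_4z-B$ |
| $0,j,i$ | $G_5z-B$ |
| $j,0,i$ | $G_5z-B+J$ |

This gives (c). It also shows that $i$'s expected payoff is

$$\Pi_i(z)=(1-F_0)z+F_0(G_5z-B)+g_4zF_0(1-F_j)+J\int_{z_1}^zF_j\,dF_0 .\tag{17}$$

On the first tier, $\Pi_1=z_1$ gives

$$F_0=\frac{z-z_1}{(1-G_4)z+B}.$$

Hence $F_0'>0$ and $F_0\le(z_2/z_1)(z-z_1)F_0'\le2(z-z_1)F_0'$. With (16), this yields $(zF_1F_0)'\le3zF_1F_0'$. By (17),

$$\Pi_2'=JF_1F_0'-g_4(zF_1F_0)'\ge(J-3g_4)F_1F_0'>0\quad\text{on }(z_1,z_2].$$

On the second tier, $\Pi_2$ is constant exactly when

$$G_5z+(1-F_0)\big[(1-G_5)z+B-J\big]=Y\tag{18}$$

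for a constant $Y$, which is fixed by continuity at $z_2$. By (15),

$$1-F_0(z_2)=\frac{z_1+B-G_4z_2}{z_2+B-G_4z_2}\ge\frac{z_1}{z_2}.$$

So $Y\ge(1-F_0(z_2))z_2\ge z_1>G_5\bar z$. The last inequality uses $S_3\ge3G_5$, $S_3>0$ and $S_1<3$. Now (18) gives $F_0'>0$ and $F_0(\bar z-)<1$, which completes (a).

Finally, by (15)–(17),

$$\Pi_1'=g_4F_0\,[z(1-F_2)]'+(g_4z-J)(1-F_2)F_0'<0\quad\text{on }[z_2,\bar z).$$

This completes (b).

*Step 3: the actual game.* Now let $g\in\mathcal G$. Take $w=\omega_1$, $u=\omega_3$ and $u'=\delta V_{t-1}(1,2)$. We check that this point lies in $\mathcal K$.

First, $s\ge\omega_1\ge(t-1)h\theta^t\ge s/16$.

Second, a third buyer arrives only if the first party has at least three members or another party follows. So $\omega_3\le(G_3+s)\omega_1\le\omega_1/4$.

Third, in every closing period the formula of A.1 gives

$$\gamma(2,1)=h(g_1+g_2)(1-\omega_1)\le h,$$

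while $m(2)\ge3h/2$. So $1/3\le P_t(2,1)\le1$. Comparing the recursions

$$V_t(1,2)=hP_t(2,1)+\theta V_{t-1}(1,2),\qquad w_1(t)=h+\theta w_1(t-1)$$

gives $w/3\le u'\le w$.

By Proposition 2 and the choice of baseline, the actual functions $A_i^\sigma$ differ from those of the model game in only two ways. The law $g$ replaces $g^\circ$, and $\omega_2$ replaces $w$ in some continuation values. We have $0\le\omega_1-\omega_2\le g_1$, and all continuation values lie in $[0,3]$. So the coefficients differ by $O(\|g-g^\circ\|)$, uniformly in $t$, $h$ and $\delta$.

Rescale each tier to $[0,1]$. The distributions and payoff functions of Step 1 are built from these coefficients by integration and by rational operations with nonzero denominators. So they depend continuously on the coefficients in the $C^1$ norm, and (a)–(c) are open conditions.

By compactness of $\mathcal K$, conditions (a)–(c) hold for all $g$ in a neighborhood $\mathcal G$ of $g^\circ$, with a payoff gap of at least some $\kappa>0$. The same argument applies with sellers 1 and 2 exchanged, and $r_1$ is unchanged. ∎

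### A.7 Proof of Lemma 5

In this proof, play switches to the baseline as soon as a party arrives. A seller's payoff is then $h$ times its payoff in $\Gamma(x,t)$, plus $\theta$ times its continuation payoff after no arrival. Whenever the latter does not depend on current prices, any equilibrium of $\Gamma(x,t)$ may be played.

*Part 1.* Let $t_0=\lceil s/(8h)\rceil$, $K_0=\lceil80/\kappa\rceil$ and $t=t_0+2K_0+32$. For small $h$, we have $th\le s/4$. Divide the periods from $t$ down to $t_0+1$ into an early block of 32 periods and a late block of $2K_0$ periods. The baseline resumes at $t_0$.

Under $\sigma^*$, all three sellers post $1$ in the early block, and seller 0 is first. In the late block they alternate between the two equilibria of Lemma 4.

For a unit seller $i$, let $\sigma^i$ use the baseline one-period equilibria in the early block. In the late block it always uses the equilibrium of Lemma 4 that is worse for $i$. Let $\sigma^0$ use the baseline one-period equilibria early and alternate late. All three are SPE.

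In the early block of $\sigma^*$, a deviation by a single unit seller $i$ triggers the remainder of $\sigma^i$. Other deviations are ignored.

A unit seller's payoff in $\Gamma$ is always at most $1$, and it is nonnegative under $\sigma^*$. So it can gain at most $32h$ in the early block. It loses at least $K_0\kappa h/2\ge40h$ in the late block. Hence it does not deviate, and $\sigma^i$ pays it at least $8h$ less than $\sigma^*$.

Seller 0 gets at least $1$ in $\Gamma$ in each early period. A lower price only lowers its revenue, and abstaining pays at most $3s$. So it does not deviate either. By (13), $\sigma^0$ pays it at least $32h\cdot\frac12\cdot(1-\frac1{2N})\ge8h$ less than $\sigma^*$.

*Part 2.* Suppose $\sigma^*$ and the $\sigma^i$ are given at $t$. At $t+1$, let all active sellers post $1$ and be ordered uniformly at random. If no party arrives, continue with $\sigma^i$ if $i$ alone deviated, and with $\sigma^*$ otherwise.

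A deviation gains at most $(3+3s)h\le4h$ and loses at least $8h\theta\ge4h$. So this is an SPE, which we take as the new $\sigma^*$. It gives each active seller at least $1/N$ in $\Gamma$.

The new $\sigma^i$ plays the baseline one-period equilibrium and then the old $\sigma^i$. By (13), the new gap is at least

$$8h\theta+\frac hN-\frac h{2N}\ge8h,$$

provided $h\le1/(32N)$. Iterating up to $t'$ gives each active seller at least

$$\frac hN\sum_{j<t'-t}\theta^j\ge\frac{(t'-t)h}{2N}.\qquad∎$$

### A.8 Proof of Lemma 6

*Step 1: adding inventory.* Suppose $x$ is obtained from $y$ by giving $d\in\{1,2\}$ more units to seller $i$, and $\operatorname{lev}(x)\ge4$. Put $e=e_{\operatorname{lev}(x)}$ and $C_2=16N(C+1)$. We claim that if $y$ is disciplined at $t$, then $x$ is disciplined at some $t''$ with

$$t''h\le th+\frac{C_2e}{g_d}+\Big(\frac{16}{e}+2\Big)h,\tag{19}$$

provided the right side is at most $s$.

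Let $p=(C+1)e$. By (12), $p\le1$ for small $s$. Put $t'=t+\lceil C_2e/(g_dh)\rceil$ and $t''=t'+\lceil16/e\rceil$. Since $\operatorname{lev}(y)\ge2$, Lemma 5(2) applies. At every time between $t'$ and $t_1$, state $y$ has a *reward* SPE paying each of its active sellers at least $8p/g_d$.

At state $x$, in periods $t'',\dots,t'+1$, let all active sellers post $p$. Seller $i$ is first, and the others follow in a fixed order. The continuation is as follows.

- If a party of size $d$ arrives, $i$ posted at most $p$, and all the others posted $p$, then the state is $y$ and the reward is played.
- After any other arrival, the baseline is played.
- If nobody arrives, the plan continues regardless of prices. The baseline resumes at $t'$.

We check incentives conditional on an arrival. A seller $j\ne i$ gets at least $g_d\delta\cdot8p/g_d\ge4p$ by conforming. Undercutting pays it at most $3p+e\le4p$. A higher price puts it last, so that or abstaining pays at most $e$.

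Seller $i$ gets at least $p$ by conforming. A lower price only lowers its revenue. A higher price or abstention pays at most $e$.

So the plan is an SPE. In each of its periods, every active seller gets at least $p$ conditional on an arrival. By (14), this exceeds the baseline payoff by at least $e$. The total excess is at least $\lceil16/e\rceil he/2\ge8h$. Taking the baseline as every $\sigma^j$ proves the claim.

*Step 2: reaching large states.* Start from $x^\circ$ and repeatedly give two units to a seller with the smallest inventory. Along this chain, inventories differ by at most $3$, and every state after the first has level at least $4$.

At most $N$ states of the chain have any given minimum inventory. So at most $5N$ have any given level. By (12), the terms $C_2e/g_2$ in (19) sum to at most $7NC_1C_2s^2$ over the entire chain.

Now let $n\ge32$ and $x\in[n/2,n]^N$. Follow the chain to its last state with all inventories at most $n/2$. All inventories there exceed $n/2-5$. From that state, $x$ is reached by at most $Nn/2$ steps with $d=2$ and at most $N$ steps with $d=1$.

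By (12) and monotonicity, each of these steps has

$$e\le\frac{C_1s^2}{n/2-8}\le\frac{4C_1s^2}{n}.$$

So the increments in (19), along the whole route from $x^\circ$ to $x$, sum to at most

$$10NC_1C_2s^2+\frac{4NC_1C_2s^2}{g_1n}+K_nh .$$

Here $K_n$ does not depend on $h$, since there are at most $Nn$ steps and each has $e\ge b_n>0$.

The first term is at most $s/8$ for small $s$. Since $g_1>0$, the second is at most $s/16$ for large $n$. The third is then at most $s/16$ for small $h$.

By Lemma 5(1) and Step 1, $x$ is disciplined at some $t$ with $th\le s/2$. Lemma 5(2) now gives an SPE at $t_1$ paying each seller at least $(s/2-h)/(2N)\ge s/(5N)$. ∎

### A.9 Proof of Proposition 7

*Part 1.* Prescribe the stated play as long as $t>t_1$, nobody has deviated, and at most $n/2$ buyers have arrived. During this phase the state lies in $[n/2,n]^N$. If time $t_1$ is reached with the last two conditions intact, switch to the SPE of Lemma 6. As soon as either condition fails, switch to the baseline.

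All payoffs from conforming are nonnegative. Considering only the event that no party arrives before $t_1$, a conforming seller gets at least

$$\theta^T\frac{s}{5N}\ge e^{-3\Lambda}\frac{s}{5N}$$

for small $h$. By Proposition 3, a deviating seller gets at most

$$\frac{2K}{n}+hQ(1+\Lambda).$$

For large $n$ and then large $T$, the second quantity is smaller than the first. So the profile is an SPE.

*Part 2.* Let $M=W_T(Nn)$, and choose $p$ and $\lambda$ with $y_i=p\lambda_iM$. Put $S=\sum_tD_t$ and $\bar M=\sum_t\delta^{T-t}ED_t$. Then

$$0\le\bar M-M\le E[S;\,S>n/2].$$

On the event $S\le n/2$, in every period $t>t_1$ the first seller serves the entire party at price $p$. Expected demand in the remaining periods is at most $3s$. So seller $i$'s payoff differs from $p\lambda_i\bar M$ by at most $3s+E[S;\,S>n/2]$.

Since $ES^2\le Q(\Lambda+\Lambda^2)$, that payoff differs from $y_i$ by at most

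$$3s+\frac{4Q(\Lambda+\Lambda^2)}{n}.$$

This is less than $\varepsilon$ for large $n$. ∎

## 5 Numerical Results

We illustrate the duopoly recursion with $\Pr(D=d)=2^{-d-1}$, $\delta=1$ and $T=2$. Here $w_j(1)=2^{-j}$ and $w_j(2)=(j+2)2^{-j-1}$. Equations (2)–(4) give the following exact values.

| $(k,l)$ | Lowest price $P_2(k,l)$ | $V_2(k,l)$ | $V_2(l,k)$ |
|---|---|---|---|
| $(1,1)$ | $3/4$ | $1/2$ | $1/2$ |
| $(2,1)$ | $3/4$ | $13/16$ | $1/2$ |
| $(3,1)$ | $3/4$ | $1$ | $1/2$ |
| $(2,2)$ | $11/24$ | $1/2$ | $1/2$ |

Four units earn $7/4$ under monopoly, $3/2$ when divided as $(3,1)$, and $1$ when divided as $(2,2)$. This is the ordering in Lemma 1(2).

## 6 Conclusions

With independent full-support demand, the option-value description of the unit-capacity model extends to every duopoly, where it applies to the larger seller. The equilibrium is unique, so two sellers cannot use threats to raise prices.

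No such theorem holds in general for three or more sellers. In the markets of Proposition 7, all Markov equilibria yield almost no profit, yet subgame perfection places almost no restriction on profits. A fixed stock and a known deadline therefore do not by themselves rule out collusion.

Proposition 7 is asymptotic, and we give no practical bounds on the inventories or the frequency of price revisions that it needs. It treats tie-breaking as part of the equilibrium, and we have not proved it under a fixed uniform tie rule. It also covers arbitrarily small perturbations of Poisson demand, but not Poisson demand itself. Whether three sellers can collude under exactly Poisson demand remains open.
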